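\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\St}{\widetilde{S}}
\newcommand{\sigt}{\widetilde{\sigma}}
\newcommand{\lbar}{\bar{\bm{\ell}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Convergence Proof for Task Weighting in Meta-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Re-weighting the tasks of a meta-learning algorithm changes its objective at
every step, which complicates the analysis. We give a short proof of the theorem
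of Nguyen, Do and Carneiro that task weighting by trajectory optimisation (TOW)
reaches an $\epsilon_0$-stationary point. The proof measures progress by the
uniformly weighted loss, and consists of one Taylor estimate and one descent
inequality. In the stochastic model of the original proof, it recovers the
theorem with the same constants and the same range of learning rates. It also
allows negative weights, and gives an error floor that stays bounded as the
learning rate tends to zero.
\end{abstract}

\section{Introduction}

Meta-learning methods such as MAML \citep{finn2017} train a shared parameter on
mini-batches of tasks, and usually give every task the same weight. Several
methods choose the weights adaptively instead, for example to protect the
worst-case task \citep{collins2020}. \citet{nguyen2023} choose them by solving an
optimal control problem. The main theorem about their method, TOW, says that after
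$N$ updates the mean squared gradient of the weighted validation loss is at most
$\epsilon_0+\kappa/N$, for explicit $\epsilon_0$ and $\kappa$.\footnote{This is
Theorem~5 of the arXiv version of January 2023, to which all our comparisons
refer. Our $N$ is their $T_{\mathrm{iter}}$.}

The only proof that we know is the original one, which is supported by seven
lemmas and a corollary. It establishes smoothness through the eigenvalues of the
Jacobian of the adaptation step. It then follows the weighted loss along the
trajectory, and so has to account for each change of the weights.

In this paper, we follow the \emph{uniformly} weighted loss, which does not change
with time. Over one step, its increment is close to that of the weighted loss by
H\"older's inequality. The weights of different steps then never need to be
compared. The paper makes three contributions:
\begin{itemize}
\item We prove the theorem from first principles in less than a page
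(Appendix~\ref{app:main}).
\item With no further work, we obtain a smaller error floor, which does not
diverge for small learning rates.
\item We state the conventions on sampling and variance that the original proof
uses implicitly. Two supplements, which the proof does not need, show that the
first can be relaxed for small learning rates and that the second cannot be
dropped.
\end{itemize}

\section{Background}

\subsection{Meta-learning}

Let $\ell(\mathbf{s},y;\x)$ be a non-negative loss on a data point
$(\mathbf{s},y)$, twice differentiable in the parameter $\x\in\mathbb{R}^D$. A
mini-batch contains $M$ tasks. For task $i$ of mini-batch $t$, write $p_{ti}(\x)$
and $q_{ti}(\x)$ for the averages of $\ell$ over its support set and its query
set. With an inner learning rate $\gamma\ge0$, the adapted parameter and the
validation loss are
\begin{equation}
\phi_{ti}(\x)=\x-\gamma\nabla p_{ti}(\x),
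\qquad
\ell_{ti}(\x)=q_{ti}\bigl(\phi_{ti}(\x)\bigr).
\end{equation}

\subsection{Task weighting with trajectory optimisation}

Starting from a given $\x_1$, the meta-parameter is updated with weights
$\uu_t\in\mathbb{R}^M$ by
\begin{equation}
\x_{t+1}=\x_t-\alpha\g_t,
\qquad
\g_t=\sum_{i=1}^M u_{ti}\nabla\ell_{ti}(\x_t).
\label{eq:sgd}
\end{equation}
This stochastic gradient descent (SGD) update is the one analysed in the original
proof. To choose the weights, TOW draws $T$ mini-batches and starts from the
uniform weights $\hat\uu=\mathbf{1}/M$. It then uses an iterative linear
quadratic regulator with a line search to decrease the cost
\[
J=\sum_{t=1}^T\Bigl[\sum_{i=1}^M\ell_{ti}(\x_t)
+\frac{\beta_u}{2}\norm{\uu_t-\mu_u\mathbf{1}}^2\Bigr],
\qquad \beta_u>0.
\]
The convergence theorem depends on this procedure through a constant $\delta$
such that
\begin{equation}
\norm{\uu_t-\hat\uu}\le\delta\qquad\text{for all }t.
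\label{eq:delta}
\end{equation}
Such a constant exists whenever $\ell\le B$. Indeed, $J$ does not exceed its value
at the uniform weights, so
$\norm{\uu_t-\mu_u\mathbf{1}}^2\le 2TMB/\beta_u+T\norm{\hat\uu-\mu_u\mathbf{1}}^2$.
Below, $\delta\ge0$ is any constant for which \eqref{eq:delta} holds.

\section{Methodology}

\subsection{Setting}

The first assumption collects Assumptions~1--3 of \citet{nguyen2023}.

\begin{assumption}\label{as:loss}
For every data point, $0\le\ell\le B$, and $\ell$, $\nabla\ell$ and $\nabla^2\ell$
are Lipschitz in $\x$ with constants $L$, $S$ and $\rho$, respectively.
\end{assumption}

The second is the sampling model of their proof.

\begin{assumption}\label{as:sampling}
For each $t$, the random functions $\ell_{t1},\dots,\ell_{tM}$ and the pair
$(\x_t,\uu_t)$ are mutually independent. The law of $\ell_{ti}$ does not depend
on $t$.
\end{assumption}

The original statement does not list this model, but its proof relies on it in
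three places. It adds variances across tasks. It treats $\g_t$ as conditionally
unbiased, with $\uu_t$ held fixed. Finally, it sums over time with the same
\emph{true validation losses}
\[
\bar\ell_i(\x)=\E\,\ell_{ti}(\x),
\qquad
\lbar=(\bar\ell_1,\dots,\bar\ell_M)^\top
\]
at every step. The model covers fixed tasks with fresh query data. It also covers
freshly drawn tasks, in which case the expectation includes the draw of the task.

We use the constants
\[
K=(1+\gamma S)L,\qquad
\St=S(1+\gamma S)^2+\gamma\rho L,\qquad
r=\delta\sqrt M,\qquad
\Lambda=\St(1+r).
\]
We also put $\sigt=\sigma(\delta+M^{-1/2})$, where $\sigma$ is any constant with
\begin{equation}
\E\norm{\nabla\ell_{ti}(\x)-\nabla\bar\ell_i(\x)}^2\le\sigma^2
\qquad\text{for all }i\text{ and }\x.
\label{eq:sigma}
\end{equation}
This is no restriction on the loss, because $\sigma=K$ is always admissible by
Lemma~\ref{lem:taylor} below.

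\begin{remark}\label{rem:sigma}
\citet[Lemma~2]{nguyen2023} introduce $\sigma^2$ as some bound on the variance of
$\nabla\ell$, and exhibit $\sigma=2L$. In the proof of their Lemma~3, they use it
in the sense of \eqref{eq:sigma}. The choice $\sigma=\max\{2L,K\}$ has both
properties, and it equals $2L$ whenever $\gamma S\le1$. For large $\gamma$, the
bound with $\sigma=2L$ fails even for uniform weights
(Appendix~\ref{app:sigma}), so $\sigma$ has to account for the adaptation step.
\end{remark}

\subsection{Convergence analysis}

One lemma contains everything that we need to know about MAML.

\begin{lemma}\label{lem:taylor}
Under Assumption~\ref{as:loss}, we have $\nabla\bar\ell_i=\E\nabla\ell_{ti}$.
Moreover, each $f\in\{\ell_{ti},\bar\ell_i\}$ satisfies $0\le f\le B$,
$\norm{\nabla f}\le K$ and
\begin{equation}
\bigl|f(\x+\h)-f(\x)-\nabla f(\x)^\top\h\bigr|\le\frac{\St}{2}\norm{\h}^2
\qquad\text{for all }\x,\h.
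\label{eq:taylor}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

Define the uniformly weighted loss and the weighted true gradient by
\[
F(\x)=\hat\uu^\top\lbar(\x),
\qquad
\bar\g_t=\sum_{i=1}^M u_{ti}\nabla\bar\ell_i(\x_t).
\]
Although $\bar\g_t$ is not the gradient of $F$, it can replace that gradient in
the descent inequality for $F$, at an additive cost of at most $rB$. This gives
the theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:loss} and~\ref{as:sampling} hold, that the
weights satisfy \eqref{eq:delta}, and that $0<\alpha<2/\Lambda$. Let
$\omega=\min\{B,\ \alpha(1+r)K^2\}$. Then, for every $N\ge1$,
\begin{equation}
\frac1N\sum_{t=1}^N\E\norm{\bar\g_t}^2
\;\le\;
\frac{2r\omega+\alpha^2\Lambda\sigt^2+2F(\x_1)/N}{\alpha(2-\alpha\Lambda)}
\;\le\;
\epsilon_0+\frac{\kappa}{N},
\label{eq:main}
\end{equation}
where
\[
\epsilon_0=\frac{4\delta B\sqrt M+\alpha^2\sigt^2\St(\delta\sqrt M+1)}
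{\alpha\bigl[2-\alpha\St(\delta\sqrt M+1)\bigr]},
\qquad
\kappa=\frac{2\,\uu_1^\top\lbar(\x_1)}
{\alpha\bigl[2-\alpha\St(\delta\sqrt M+1)\bigr]}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:theorem}.
\end{proof}

The left-hand side of \eqref{eq:main} is the expected squared gradient norm of the
weighted loss at a uniformly chosen iterate. The outer inequality is therefore the
theorem of \citet{nguyen2023}. If $\uu_1$ is random, it holds for every value
of $\uu_1$.

\begin{remark}
For fixed $\delta>0$, the floor $\epsilon_0$ diverges as $\alpha\to0$, whereas the
floor of the middle expression in \eqref{eq:main} tends to $r(1+r)K^2$. The reason
is that a change of weights in the original proof costs a multiple of the
\emph{size} of the losses. Our proof pays only for their \emph{change} during one
step.
\end{remark}

\subsection{Re-using the mini-batches}

When TOW trains on the same $T$ mini-batches from which it computed the weights,
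both $\uu_t$ and $\x_t$ may depend on mini-batch $t$.
Assumption~\ref{as:sampling} then fails, and so does the unbiasedness step of the
original proof. The following supplement shows that the bound still holds if the
learning rate is smaller.

\begin{proposition}\label{prop:reuse}
Divide the time steps into fixed consecutive blocks of length at most $T$. Replace
the first sentence of Assumption~\ref{as:sampling} by the requirement that the
functions $\ell_{ti}$ of a block and the first iterate of that block are mutually
independent. Let the weights depend on the data in any way, subject to
\eqref{eq:delta}. If Assumption~\ref{as:loss} holds, $\alpha>0$ and
\[
3\alpha\Lambda(1+\alpha\St)^{T-1}\le1,
\]
then \eqref{eq:main} holds with $B$ in place of $\omega$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:reuse}.
\end{proof}

\section{Related work}

The closest work is that of \citet{nguyen2023}, to whom the method, the theorem and
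the constants $\St$, $\sigt$, $\epsilon_0$ and $\kappa$ are due. Their proof and
ours both follow the analysis of non-convex SGD by \citet{ghadimi2013}, which
takes expectations in a descent inequality and averages over time. At $\delta=0$,
Theorem~\ref{thm:main} reduces to that classical bound. Smoothness of the MAML
objective was studied earlier by \citet{finn2019} and \citet{fallah2020}.
Lemma~\ref{lem:taylor} is the usual Taylor estimate for a composition, and we
claim no novelty for it.

Our argument is also related to optimisation with inexact gradients. A descent
inequality with an additive error underlies the inexact oracles of
\citet{devolder2014}, which \citet{dvurechensky2017} extended to non-convex
problems. Our observation is that nearly uniform task weights provide such an
inequality for $F$, with exactly the curvature $\Lambda$ that the theorem
requires. One can also regard \eqref{eq:sgd} as biased SGD on $F$. For
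$\alpha\le1/\St$, the analysis of \citet{ajalloeian2020} gives a floor for
$\norm{\nabla F}^2$ that is quadratic in the bias and has no factor $1/\alpha$.
That is sharper for small $\delta$, but it concerns the unweighted gradient and
does not cover all $\alpha<2/\Lambda$.

Two further ideas have precedents. \citet{ren2018} analyse example re-weighting by
following a fixed validation loss. The comparison with an auxiliary trajectory in
Proposition~\ref{prop:reuse} is a discrete Gr\"onwall argument, in the spirit of
the perturbed iterate analysis of \citet{mania2017}.

\section{Discussion and conclusion}

The convergence theorem for TOW follows from one Taylor estimate and a descent
inequality for the uniformly weighted loss. The proof needs no eigenvalue
argument, no comparison of consecutive weights and no sign constraint on the
weights.

Some limitations remain. Like the original analysis, ours treats one adaptation
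step and SGD rather than Adam. It applies to all weights near $\hat\uu$, so it
cannot explain why optimised weights should do better than uniform ones. When
mini-batches are re-used, a case that the original argument does not cover, we
prove the bound only for the learning rates of Proposition~\ref{prop:reuse}.
Whether it then holds for all $\alpha<2/\Lambda$ is not settled here.

\newpage
\appendix

\section{Proof of the convergence theorem}\label{app:main}

A norm without a subscript is the Euclidean norm or the operator norm induced by
it.

\subsection{Auxiliary lemma}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Drop the indices and let $f=q\circ\phi$, which takes values in $[0,B]$. The
function $q$ is $L$-Lipschitz and has an $S$-Lipschitz gradient. The map $\phi$ is
$(1+\gamma S)$-Lipschitz, and its Jacobian $\phi'=\mathbf{I}-\gamma\nabla^2p$ is
$\gamma\rho$-Lipschitz. In particular, $\norm{\nabla f}\le K$.

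Put $\mathbf{z}=\phi(\x)$ and $\mathbf{k}=\phi(\x+\h)-\phi(\x)$. The Taylor
remainder of $f$ splits into those of $q$ and $\phi$:
\[
f(\x+\h)-f(\x)-\nabla f(\x)^\top\h
=\bigl[q(\mathbf{z}+\mathbf{k})-q(\mathbf{z})-\nabla q(\mathbf{z})^\top\mathbf{k}\bigr]
+\nabla q(\mathbf{z})^\top\bigl[\mathbf{k}-\phi'(\x)\h\bigr].
\]
Its absolute value is therefore at most
$\frac S2\norm{\mathbf{k}}^2+L\frac{\gamma\rho}{2}\norm{\h}^2
\le\frac{\St}{2}\norm{\h}^2$.
Taking expectations shows that $\E\nabla\ell_{ti}$ is the gradient of
$\bar\ell_i$, and that $\bar\ell_i$ obeys the same bounds.
\end{proof}

\subsection{Convergence of TOW}\label{app:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:delta} and the Cauchy--Schwarz inequality,
$\norm{\uu_t-\hat\uu}_1\le r$, and so $\norm{\uu_t}_1\le1+r$. Let
$\mathbf{d}_t=\lbar(\x_{t+1})-\lbar(\x_t)$. Each $\bar\ell_i$ takes values in
$[0,B]$ and is $K$-Lipschitz, and $\norm{\g_t}\le(1+r)K$. Hence
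$\norm{\mathbf{d}_t}_\infty\le\omega$, and
\begin{align*}
F(\x_{t+1})-F(\x_t)=\hat\uu^\top\mathbf{d}_t
&\le\uu_t^\top\mathbf{d}_t+r\omega
&&\text{(H\"older's inequality)}\\
&\le-\alpha\,\bar\g_t^\top\g_t+\frac{\alpha^2\Lambda}{2}\norm{\g_t}^2+r\omega
&&\text{(\eqref{eq:taylor} for each $\bar\ell_i$, with $\h=-\alpha\g_t$).}
\end{align*}
Given $(\x_t,\uu_t)$, the vector $\g_t$ is a sum of independent terms. Its mean is
$\bar\g_t$, and its variance is at most $\sigma^2\norm{\uu_t}^2\le\sigt^2$. Taking
expectations and rearranging, we obtain
\begin{equation}
\alpha(2-\alpha\Lambda)\,\E\norm{\bar\g_t}^2
\le2\,\E\bigl[F(\x_t)-F(\x_{t+1})\bigr]+2r\omega+\alpha^2\Lambda\sigt^2.
\label{eq:step}
\end{equation}
Averaging over $t=1,\dots,N$ and using $F\ge0$ gives the first inequality in
\eqref{eq:main}. The second follows because
$F(\x_1)\le\uu_1^\top\lbar(\x_1)+rB$ by H\"older's inequality, and
$2r\omega+2rB/N\le4rB$.
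\end{proof}

\section{Weights computed from the training mini-batches}\label{app:reuse}

\begin{proof}[Proof of Proposition~\ref{prop:reuse}]
We need two more properties of $f=\ell_{ti}$, both of which pass to $\bar\ell_i$
and $F$ by averaging.

First, $\nabla f$ is $\St$-Lipschitz. It is the product of $(\phi')^\top$, which
is $\gamma\rho$-Lipschitz and bounded by $1+\gamma S$, with $\nabla q\circ\phi$,
which is $S(1+\gamma S)$-Lipschitz and bounded by $L$.

Second, $\norm{\nabla f}\le G:=(\St B)^{1/2}$, a classical inequality of Landau
type. Indeed, applying \eqref{eq:taylor} to $\pm\h$ with $\h=\nabla f(\x)/\St$
gives $B\ge f(\x+\h)-f(\x-\h)\ge\norm{\nabla f(\x)}^2/\St$.

Fix a block and renumber its steps as $1,\dots,n$, where $n\le T$. Let $\hat\x_t$
be the trajectory that starts at $\hat\x_1=\x_1$ and uses the same mini-batches
with uniform weights. Write $\hat\g_t$ for its stochastic gradients, and put
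\[
e_t=\St\norm{\x_t-\hat\x_t}+rG,
\qquad
c=(1+\alpha\St)^{T-1}.
\]
By the two properties above, $\norm{\g_t-\hat\g_t}\le e_t$ and
$\norm{\bar\g_t-\nabla F(\hat\x_t)}\le e_t$. The distance between the trajectories
thus grows by at most $\alpha e_t$ in step $t$. It follows that
$e_{t+1}\le(1+\alpha\St)e_t$, and so $e_t\le crG$ for $t\le n$. Since $F$ is
$G$-Lipschitz and $\norm{\bar\g_t}+\norm{\nabla F(\hat\x_t)}\le(2+r)G$, we get
\begin{equation}
F(\x_{n+1})\le F(\hat\x_{n+1})+n\alpha crG^2,
\qquad
\norm{\bar\g_t}^2\le\norm{\nabla F(\hat\x_t)}^2+cr(2+r)G^2.
\label{eq:compare}
\end{equation}

The trajectory $\hat\x_t$ satisfies Assumption~\ref{as:sampling}, so
\eqref{eq:step} applies to it with $\delta=0$. We sum over the block, and use
$\St\le\Lambda$, $\sigma^2/M\le\sigt^2$ and \eqref{eq:compare}:
\[
\alpha(2-\alpha\Lambda)\sum_{t=1}^n\E\norm{\bar\g_t}^2
\le2\,\E\bigl[F(\x_1)-F(\x_{n+1})\bigr]
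+n\alpha^2\Lambda\sigt^2+2n\alpha cr(3+r)G^2.
\]
The last term is at most $6n\alpha\Lambda c\,rB\le2nrB$. We have thus obtained the
sum of \eqref{eq:step} over the block, with $B$ in place of $\omega$. Add these
inequalities over the blocks, cutting the last one at step $N$, and conclude as in
Appendix~\ref{app:theorem}.
\end{proof}

\section{An example concerning the variance constant}\label{app:sigma}

We show that the bound $\epsilon_0+\kappa/N$ can fail if $\sigma=2L$ is used
regardless of $\gamma$, as claimed in Remark~\ref{rem:sigma}.

Take $D=M=1$, and let the loss on a data point $\theta$ be $1-\cos(x-\theta)$. Then
$B=2$ and $L=S=\rho=1$. Let the support set be $\{\pi\}$, and let the query set at
step $t$ be a single point $\theta_t=\pm\pi/4$, with independent fair signs. This
gives
\[
\phi(x)=x+\gamma\sin x,\qquad
\bar\ell(x)=1-\frac{\cos\phi(x)}{\sqrt2},\qquad
\St=(1+\gamma)^2+\gamma.
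\]
Choose $u_t=1$, $\delta=10^{-3}$, $\alpha=1/\St$, $x_1=0$ and $N=100$, and let
$\gamma\to\infty$. With $\sigma=2$,
\[
\alpha\Bigl(\epsilon_0+\frac\kappa N\Bigr)\longrightarrow
\frac{8\delta+(2-\sqrt2)/100}{1-\delta}<0.014.
\]
On the other hand, induction on $t$ shows that $\gamma x_t\to w_t$ for each
sequence of signs, where $w_1=0$ and $w_{t+1}=w_t-\sin(w_t-\theta_t)$.
Consequently $\alpha\bar g_t^{\,2}\to\frac12\sin^2w_t$.

If $\sin^2w_t<1/2$, the two possible values of $w_{t+1}$ differ by
$\sqrt2\,|\cos w_t|\in(1,\sqrt2\,]$. One of them is then at distance at least
$1/2$ from $\pi\mathbb{Z}$. Whether or not $\sin^2w_t<1/2$, we therefore have
\[
\E\bigl[\sin^2w_t+\sin^2w_{t+1}\,\big|\,w_t\bigr]
\ge\tfrac12\sin^2\tfrac12>0.1.
\]
Grouping the steps into $50$ pairs shows that the limit of
$\frac{\alpha}{N}\sum_{t=1}^N\E\,\bar g_t^{\,2}$ is at least $0.025$. This exceeds
$0.014$, so the bound with $\sigma=2L$ fails for all sufficiently large $\gamma$.

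\end{document}
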